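# On Statistical Upper Bounds for Distributionally Robust Multistage Optimization with Finite Supports: Capacity and Simulation Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the exponential rate of the number of simulated scenarios needed to bound the worst-case cost of a given policy in distributionally robust multistage optimization. We assume $T$ stages, at most $N$ outcomes per stage, known stagewise ambiguity sets, and total cost in $[0,1]$. The governing quantity is the sum $R$ of the Shannon capacities of the ambiguity sets. For every $\delta>0$ and $\varepsilon\le 1/4$, we compute an $\varepsilon$-tight statistical upper bound from an expected $\varepsilon^{-c}e^{R+\delta T}$ simulations, where $c$ depends only on $N$ and $\delta$. Conversely, for every choice of ambiguity sets, every randomized method needs $\exp(R-O(\sqrt{(R+1)\ln NT}))$ simulations in the worst case. Thus, for fixed $N$ and $\ln(1/\varepsilon)=o(T)$, the complexity is $e^{R+o(T)}$. A second algorithm uses $(NT)^{O((R+1)\ln(1/\varepsilon))}$ simulations. Neither upper bound depends on the state dimension or on Lipschitz constants.

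**Keywords:** distributionally robust optimization; multistage optimization; statistical upper bound; channel capacity; complexity analysis

## 1 Introduction

Distributionally robust multistage convex optimization (DR-MCO) guards a sequence of decisions against an adversary who selects the distribution of each stage from an ambiguity set. Singleton sets give stochastic optimization, full simplices give robust optimization, and intermediate sets give nested coherent risk measures. Dual dynamic programming (DDP) produces a policy and a lower bound for such problems. To stop it with a guarantee, one also needs an upper bound.

In the stochastic case, one simulates the policy and averages the costs [16]. Under ambiguity this fails, because the worst-case distribution is unknown. Zhang and Sun [19] identify this as a main obstacle for DR-MCO. They use deterministic over-approximations instead, as in [14], and their complexity bounds are exponential in the state dimension. The recent analysis of randomly sampled DDP in [13] is polynomial in the horizon, but it is risk neutral and provides no stopping test. Statistical bounds for risk-averse policies have been built from conditional importance sampling [11], whose cost grows exponentially with the horizon, and from approximate value functions [6], in which case they need not be tight. This leaves a basic question: how many simulations does a valid and tight statistical upper bound require?

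Enumeration takes $N^T$ simulations, and nested sampling [9] takes a number of samples per node raised to the power $T$. Multilevel estimators [15, 17] make the exponent of $1/\varepsilon$ independent of $T$, but do not identify the optimal growth in $T$. Two results suggest that information is the right measure. Importance sampling for one known distribution costs about the exponential of a relative entropy [1]. Public-coin proof systems in which the prover sends $b$ bits can be simulated with overhead $2^{O(b\log b)}$ [5]. In our problem, however, the adversary adapts at every stage, and a constant sampling overhead per stage already changes the exponent. To the best of our knowledge, the optimal exponent was not known for general ambiguity sets, or even for nested conditional value-at-risk (CVaR).

For finite supports, known ambiguity sets and bounded costs, we prove the following.

1. For fixed $N$ and any $\delta>0$, an $\varepsilon$-tight bound costs at most $e^{R+\delta T}$ simulations times a polynomial in $1/\varepsilon$ (Theorem 1). The scenarios can be drawn before the policy is known.
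2. A second algorithm needs polynomially many simulations in $N$ and $T$ when $R$ and $\varepsilon$ are fixed (Theorem 2).
3. The exponent $R$ is necessary for every choice of ambiguity sets and every randomized algorithm. The lower bound also holds for computing optimal values of linear problems of state dimension $NT$ from a first-order oracle (Theorem 3).
4. For control problems with a fixed finite action set $\mathcal A$ and fixed finite noise, estimating the optimal value takes $|\mathcal A|^Te^{o(T)}$ simulations, the same rate as without noise (Corollary 2).

The main new ingredient is Proposition 2. It shows that the worst-case recursion can be solved by a computation in which each chain of dependencies uses the exact operator at only a small fraction of the stages. The construction borrows information projections [2], log-exponential Bellman operators [18], geometrically varying regularization [12], and the multilevel Monte Carlo principle [4]. The truncation and the lower bound use standard information-density arguments [7].

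Section 2 formulates the problem and constructs the approximating recursion. Section 3 presents the algorithms and the complexity bounds. Section 4 discusses their limitations.

## 2 Formulations and Recursive Approximation

We first define simulation complexity and capacity. We then regularize the worst-case recursion, truncate it, and approximate it from above. All norms are maximum norms. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, both in nats.

### 2.1 Problem Formulation

Let $T,N\ge2$. Stage $t$ has an outcome set $\mathcal N(t)$ of size at most $N$ and a nonempty closed convex set $\mathcal P_t$ of distributions on it. As in [19], the cost-to-go functions are
$$\mathcal Q_{t-1}(x)=\max_{p\in\mathcal P_t}\sum_{i\in\mathcal N(t)}p_i\min_{x'}\{f_{t,i}(x,x')+\mathcal Q_t(x')\},\qquad \mathcal Q_T=0 .$$

Fix a feasible nonanticipative policy, and let $Z(\xi)$ be its total cost in scenario $\xi=(\xi_1,\dots,\xi_T)$. We assume that the costs are scaled so that $Z\in[0,1]$. A *simulation* is an evaluation of $Z$ at a scenario of our choice. For a DDP policy, it amounts to solving $T$ stage problems.

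We will use two trees of the following kind. Terminal nodes carry payoffs in $[0,1]$. Every other node $u$ carries a nonempty compact convex set $\mathcal R_u$ of distributions on its children $ui$. The value $V$ equals the payoff at terminal nodes and satisfies
$$V(u)=\max_{p\in\mathcal R_u}\langle p,V(u\cdot)\rangle \tag{1}$$
elsewhere, where $V(u\cdot)$ is the vector of values of the children.

The *scenario tree* has payoffs $Z$ and $\mathcal R_u=\mathcal P_t$ at depth $t-1$. Its root value $v(Z)$ is the worst-case cost of the policy, and hence an upper bound on the optimal value.

**Definition 1.** An *$\varepsilon$-tight statistical upper bound* is a randomized algorithm that knows $\mathcal P_1,\dots,\mathcal P_T$, accesses $Z$ by simulations, and returns $\hat v$ with
$$\Pr\{v(Z)\le\hat v\le v(Z)+\varepsilon\}\ge3/4$$
for every $Z$ with values in $[0,1]$. We write $\#\mathrm{Sim}(\varepsilon)$ for the least worst-case expected number of simulations of such an algorithm.

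Throughout, $0<\varepsilon\le1/4$. Taking the median of independent runs reduces the failure probability exponentially.

**Definition 2.** The *capacity* of stage $t$ and the *total capacity* are
$$C_t:=\min_q\max_{p\in\mathcal P_t}\mathrm{KL}(p\|q),\qquad R:=\sum_{t=1}^TC_t .$$

The name reflects the following classical theorem [10, 8]. It says that $C_t$ is the Shannon capacity of the channel that maps $p\in\mathcal P_t$ to a sample from $p$.

**Proposition 1.** *There is a probability measure $\pi_t$ on $\mathcal P_t$ whose mean $q_t$ satisfies $\mathbb E_{p\sim\pi_t}\mathrm{KL}(p\|q_t)=C_t$ and $\mathrm{KL}(p\|q_t)\le C_t$ for all $p\in\mathcal P_t$.*

**Example 1.** A singleton has capacity $0$, and the full simplex has capacity $\ln N$. For a permutation-invariant set, convexity shows that the uniform $q$ is optimal. Consider $N$ equally likely outcomes and the risk measure $(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}$ with tail mass $\theta$, where $\theta N$ is an integer. Evaluating at an extreme point gives
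$$C_t=a\ln\frac a\theta+(1-a)\ln\frac{1-a}{1-\theta},\qquad a=\lambda+(1-\lambda)\theta .$$
For $N=100$, $\lambda=0.15$ and $\theta=0.05$, we get $e^{C_t}\approx1.14$.

### 2.2 Regularized Recursions

Fix a node and compact convex sets of distributions $\mathcal R\subseteq\mathcal D$, where $\mathcal R=\mathcal R_u$. Let $B$ be continuous and concave, and put $\Omega=H+B$. For $\tau>0$, define
$$\rho_\tau(a):=\max_{p\in\mathcal R}\{\langle p,a\rangle+\tau\Omega(p)\},\qquad 
\Psi_\tau(z):=\max_{p\in\mathcal D}\{\langle p,z\rangle+\tau H(p)\}.$$
Both maps are monotone and commute with the addition of constants, so both are $1$-Lipschitz. If $\Omega\ge0$ on $\mathcal R$, then $\rho_\tau$ is nondecreasing in $\tau$.

Let $\nu$ be the unique maximizer in $\rho_\tau(a)$. For $\sigma\in(0,1)$, define the vector $y_\tau(a)$ by
$$y_\tau(a)_i:=\rho_\tau(a)-a_i+\tau\ln(\nu_i+\sigma).$$
After one exact evaluation at $a$, this vector lets the simpler operator $\Psi_\tau$ stand in for $\rho_\tau$.

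**Lemma 1.** *For all vectors $a$ and $b$,*
$$\rho_\tau(b)\le\Psi_\tau(b+y_\tau(a))\le\rho_\tau(a)+\tau\ln\sum_i(\nu_i+\sigma)e^{(b_i-a_i)/\tau}. \tag{2}$$

*Proof.* Take $p\in\mathcal R$ and $p'=(1-\sigma)\nu+\sigma p$. Since $p'_i\le\nu_i+\sigma$ and $-\sum_i\nu_i\ln p_i'\ge H(\nu)$, we have
$$H(p')\ge(1-\sigma)H(\nu)-\sigma\sum_ip_i\ln(\nu_i+\sigma).$$
Feasibility of $p'$ and concavity of $B$ then give
$$\rho_\tau(a)\ge(1-\sigma)\rho_\tau(a)+\sigma\Big[\langle p,a\rangle+\tau B(p)-\tau\sum_ip_i\ln(\nu_i+\sigma)\Big].$$
This says that $\langle p,y_\tau(a)\rangle\ge\tau B(p)$. As $p\in\mathcal D$, the first inequality follows. The second follows from $\Psi_\tau(z)\le\tau\ln\sum_ie^{z_i/\tau}$. □

### 2.3 Truncation by an Information Budget

Fix an integer $m\ge2$, and group the stages into $n=\lceil T/m\rceil$ consecutive blocks of length at most $m$. Put
$$J=\lceil m\ln(mN)\rceil,\qquad A=N^m(J+1).$$
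On the outcome sequences $\zeta$ of a block, let $q$ be the product of the distributions $(1-\frac1m)q_t+\frac1m\,\mathrm{uniform}$. Then $q(\zeta)\ge e^{-J}$.

Let $\mathcal B$ be the set of laws of $\zeta$ whose stagewise conditional laws lie in the sets $\mathcal P_t$. It is compact and convex, because the condition says that the masses of the children of each prefix lie in the cone generated by $\mathcal P_t$. Maximizing an expectation over $\mathcal B$ performs the steps (1) of that block.

The *budget tree* has depth $n$. The children of a node are indexed by pairs $i=(\zeta,j)$ with $j\in\{0,\dots,J\}$, so there are at most $A$ of them. Set
$$w_{(\zeta,j)}=e^jq(\zeta),\qquad \mathcal D=\{\text{distributions }p\le w\},\qquad 
\mathcal R_u=\{p\in\mathcal D:\text{the law of }\zeta\text{ is in }\mathcal B\}.$$
The root has budget
$$s_0=R+5n+J^2\ln(4/\varepsilon),$$
and the child $(\zeta,j)$ of $u$ has budget $s(u)-j$. A node with negative budget is terminal with payoff $0$. The other nodes of depth $n$ are terminal with payoff $Z$. Thus the adversary pays $j$ units to make an outcome $e^j$ times as likely as under $q$.

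**Lemma 2.** *The root value of the budget tree lies in $[v(Z)-\varepsilon/4,\ v(Z)]$.*

*Proof.* The upper bound follows by backward induction, since $Z\ge0$ and the $\zeta$-marginals lie in $\mathcal B$.

For the lower bound, follow an optimal adversary of the scenario tree. When it uses $P\in\mathcal B$, attach to $\zeta$ the label $j=\lceil\ln^+(P(\zeta)/q(\zeta))\rceil\le J$. The resulting law is in $\mathcal R_u$.

The chain rule and $-\ln(1-1/m)\le2/m$ give $\mathrm{KL}(P\|q)\le2+\sum_{t\in\text{block}}C_t$. The negative part of $\ln(P/q)$ has $P$-mean at most $1/e$. Hence the conditional mean of $j$ given the past is at most $4+\sum_{t\in\text{block}}C_t$.

By the Azuma–Hoeffding inequality, the labels sum to more than $s_0$ with probability at most
$$\exp\Big(-\frac{2(n+J^2\ln(4/\varepsilon))^2}{nJ^2}\Big)\le\frac\varepsilon4 .$$
Outside this event the payoff is $Z$, and on it the loss is at most $1$. □

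### 2.4 Over-Approximation with Few Exact Steps

We now work on the budget tree. Let $g=2+\ln A$, fix $G\ge g$, and set
$$D=e^G,\qquad\sigma=\frac1{AD},\qquad\gamma=\frac1{A\ln(1+1/\sigma)},\qquad B(p)=\gamma\sum_i\ln(1+p_i/\sigma).$$
Then $0\le\Omega\le g-1$. The term $B$ makes $y_\tau$ Lipschitz with a constant that grows only linearly in $G$.

**Lemma 3.** *The map $y_\tau$ is $\Lambda$-Lipschitz, where $\Lambda=2+2/\gamma$.*

*Proof.* Let $\nu$ and $\nu'$ be the maximizers for $a$ and $a'$, and put
$$d_i=\frac{|\nu_i-\nu_i'|}{\sqrt{(\nu_i+\sigma)(\nu'_i+\sigma)}}.$$
A maximizer remains one when the smooth term $B$ is replaced by its linearization there. Adding the two resulting optimality inequalities gives
$$\tau\gamma\sum_id_i^2\le\langle\nu-\nu',a-a'\rangle\le(1+A\sigma)\,\|a-a'\|\max_id_i .$$
Hence $\tau\max_id_i\le2\|a-a'\|/\gamma$. Since $|x|\le|e^{x/2}-e^{-x/2}|$, we have $|\ln(\nu_i+\sigma)-\ln(\nu'_i+\sigma)|\le d_i$. The other two terms of $y_\tau$ are $1$-Lipschitz. □

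Let the height of a node be $n$ minus its depth. For a height $h$ and a round $k\ge0$, define
$$\tau(h,k)=\alpha^{-h}\beta^k,\qquad\alpha=1-\frac gD,\qquad\beta=1-\frac G{2D}.$$
At terminal nodes, let $U_k$ be the payoff for all $k$. At a nonterminal node $u$ of height $h$, let $U_0(u)=D\tau(h,0)$. For $k\ge1$, let
$$U_k(u)=\min\{\rho_\tau(a),\ \Psi_\tau(b+y_\tau(a))\},\qquad a=U_{k-1}(u\cdot),\quad b=U_k(u\cdot),\quad \tau=\tau(h,k). \tag{3}$$

In (3), optimization over $\mathcal R_u$ involves only the previous round. Any chain of dependencies of $U_K$ therefore passes through it at most $K$ times. The next result shows that $K$ can be an arbitrarily small fraction of $n$.

**Proposition 2.** *At every node $u$ of height $h$, the sequence $U_k(u)$ is nonincreasing, and*
$$V(u)\le U_k(u)\le V(u)+(2D-G-1)\,\tau(h,k). \tag{4}$$
*In particular, $U_K-V\le\varepsilon/4$ at the root for*
$$K=\Big\lceil\frac{4gn+2D\ln(8D/\varepsilon)}G\Big\rceil .$$

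*Proof.* We first show by induction on $k$ that, at nonterminal nodes,
$$U_k(u)\ge\rho_{\tau(h,k)}(U_k(u\cdot)). \tag{5}$$
For $k=0$ and $\tau=\tau(h,0)$, every child has value at most $\alpha D\tau=(D-g)\tau$. So (5) follows from $\Omega\le g-1$.

Suppose that (5) holds for $k-1$. In the notation of (3),
$$U_k(u)\le\rho_\tau(a)\le\rho_{\tau/\beta}(a)\le U_{k-1}(u). \tag{6}$$
This holds at all nonterminal nodes, so $b\le a$ and $\rho_\tau(a)\ge\rho_\tau(b)$. Together with Lemma 1, this gives (5) for $k$. Since $\Omega\ge0$, (5) implies $U_k\ge V$.

The upper bound in (4) holds for $k=0$ because $D\ge G+1$. For $k\ge1$, we prove the stronger inequality
$$U_{k-1}(u)+\tau D\,e^{(U_k(u)-U_{k-1}(u))/\tau}\le V(u)+2D\tau,\qquad\tau=\tau(h,k), \tag{7}$$
by induction on $k$ and then on the height. It implies (4) because $De^x\ge1+G+x$. It is clear at terminal nodes. At a nonterminal node, put
$$\chi(x)=x+\tau De^{(U_k(u)-x)/\tau},$$
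so that the left side of (7) is $\chi(U_{k-1}(u))$.

*Case 1: $U_{k-1}(u)-U_k(u)>G\tau$.* Using (4) for round $k-1$, we get
$$\chi(U_{k-1}(u))<U_{k-1}(u)+\tau\le V(u)+\Big(\frac{2D-G-1}\beta+1\Big)\tau\le V(u)+2D\tau .$$
The last step uses $(2D-G-1)/\beta=2D-1/\beta$.

*Case 2: $U_{k-1}(u)-U_k(u)\le G\tau$.* Then $\chi'(U_{k-1}(u))\le0$. Since $\chi$ is convex, (6) gives $\chi(U_{k-1}(u))\le\chi(\rho_\tau(a))$.

We have $\rho_\tau(a)\le\langle\nu,a\rangle+(g-1)\tau$. Combining this with the second inequality of (2), $b\le a$ and $AD\sigma=1$, we obtain
$$\chi(\rho_\tau(a))\le\sum_i\nu_i\big[a_i+\tau De^{(b_i-a_i)/\tau}\big]+g\tau . \tag{8}$$
The children satisfy (7) with parameter $\alpha\tau$. For $x\le0$, the derivative of $\tau e^{x/\tau}$ with respect to $\tau$ is at most $1$. Each bracket in (8) is therefore at most
$$V(ui)+2D\alpha\tau+D(1-\alpha)\tau=V(ui)+2D\tau-g\tau .$$
Finally, $\langle\nu,V(u\cdot)\rangle\le V(u)$ because $\nu\in\mathcal R_u$. This proves (7).

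Since $g/D\le1/2$, we have $\alpha^{-1}\le e^{2g/D}$. Hence $\tau(n,K)\le\exp((2gn-GK/2)/D)\le\varepsilon/(8D)$, which gives the last claim. □

## 3 Algorithms and Complexity Analysis

We now estimate $U_K$ at the root while visiting only a small part of the budget tree. We then give the second algorithm and the lower bound.

### 3.1 Sampling at a Single Node

The operator $\Psi_\tau$ can be estimated from a few accurate coordinates once all coordinates are known roughly.

**Lemma 4.** *Let $\hat z$ be known, and suppose that $\hat z_i\le z_i\le\hat z_i+\Gamma$ for all $i$. For a positive integer $Q$, let $I$ contain each index $i$ independently with probability $\omega_i=\min\{1,2Q^3w_i\}$. From $(z_i)_{i\in I}$, one can compute a number that is within $4\Gamma/Q$ of $\Psi_\tau(z)$ with probability at least $7/8$.*

*Proof.* Define
$$\varphi_i(x)=\max_{0\le p\le w_i}\{px-\tau p\ln p\},\qquad F_z(\mu)=\mu+\sum_i\varphi_i(z_i-\mu).$$
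Then $\varphi_i'(x)=\min\{w_i,e^{x/\tau-1}\}$. The function $F_z$ is convex, and $F_z'\le1$. Its derivative has a zero because $\sum_iw_i\ge1$. Lagrangian duality for the constraint $\sum_ip_i=1$ gives $\Psi_\tau(z)=\min_\mu F_z(\mu)$.

Let $\hat\mu$ minimize $F_{\hat z}$. Then $F_z'(\hat\mu)\le0\le F_z'(\hat\mu+\Gamma)$. Rounding a minimizer upward shows that $F_z(\mu)\le\Psi_\tau(z)+\Gamma/Q$ at one of the grid points $\mu=\hat\mu+l\Gamma/Q$, $1\le l\le Q$.

At a grid point, put
$$d_i=\varphi_i(z_i-\mu)-\varphi_i(\hat z_i-\mu)\in[0,w_i\Gamma],\qquad d=\sum_id_i,\qquad\hat F(\mu)=F_{\hat z}(\mu)+\sum_{i\in I}\frac{d_i}{\omega_i}.$$
Then $\hat F(\mu)$ has mean $F_z(\mu)$ and variance at most $\Gamma d/(2Q^3)$. By Chebyshev's inequality, $|\hat F(\mu)-F_z(\mu)|\le(d+\Gamma)/Q$ fails with probability at most $1/(8Q)$. So it holds at all grid points with probability at least $7/8$.

Write $x=F_z(\mu)-\Psi_\tau(z)\ge0$. Since $F_{\hat z}\ge\Psi_\tau(z)-\Gamma$, we have $d\le x+\Gamma$, so the error at $\mu$ is at most $(x+2\Gamma)/Q$. Hence $\hat F-\Psi_\tau(z)$ is at least $-2\Gamma/Q$ at every grid point and at most $4\Gamma/Q$ at one of them. Return the minimum of $\hat F$ over the grid. □

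### 3.2 Recursive Estimation Algorithm

Set
$$\kappa=2J,\qquad Q=96\kappa,\qquad M=\lceil8\ln(24A)\rceil,\qquad \bar U=D\alpha^{-n}.$$
By Proposition 2, $0\le U_k\le\bar U$ everywhere.

**Algorithm 1.** $\mathrm{Est}(u,k,\eta)$ estimates $U_k(u)$ with accuracy $\eta$. All calls use independent randomness.

1. If $\eta\ge\bar U$ or $s(u)<0$, return $0$. If $u$ is nonterminal and $k=0$, return $U_0(u)$.
2. If $u$ is terminal, simulate its scenario and return the cost.
3. Otherwise, with $\tau=\tau(h,k)$ for the height $h$ of $u$, return the median of $M$ independent trials of the following steps.
   - (a) For every child, compute $\hat a_i=\mathrm{Est}(ui,k-1,\eta/(4\kappa\Lambda))$.
   - (b) For every child, compute $\hat b_i=\mathrm{Est}(ui,k,2\eta)$.
   - (c) Draw $I$ as in Lemma 4. For $i\in I$, compute $\tilde b_i=\mathrm{Est}(ui,k,(1-\frac1{2\kappa})\eta)$.
   - (d) Apply Lemma 4 with $\hat z=\hat b+y_\tau(\hat a)-3\eta\mathbf 1$, $z=\tilde b+y_\tau(\hat a)$ and $\Gamma=6\eta$. The trial returns the smaller of the result and $\rho_\tau(\hat a)$.

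A call is *active* if it passes step 1. Every simulation is an active call. Put
$$X=1+M\big[1+(1+4Q^3)(J+1)\big],\qquad Y=A(4\kappa\Lambda)^\kappa .$$

**Lemma 5.** *The output of $\mathrm{Est}(u,k,\eta)$ is within $\eta$ of $U_k(u)$ with probability at least $1-1/(24A)$. If $u$ has height $h$, the expected number of active calls is at most*
$$\Phi(u,k,\eta):=e^{s(u)}X^hY^k(\bar U/\eta)^\kappa .$$

*Proof.* We use induction on the height. Both claims are clear for calls that end in step 1 or 2.

For a trial in step 3, imagine that $\tilde b_i$ is generated for every child, independently of $I$. With probability at least $7/8$, all the at most $3A$ estimates meet their accuracies. In that case $0\le z_i-\hat z_i\le6\eta$. Except with further probability $1/8$, Lemma 4 then has error at most $\eta/(4\kappa)$.

By Lemma 3, replacing $a$ with $\hat a$ changes either term of (3) by at most $\eta/(4\kappa)$. Replacing $b$ with $\tilde b$ contributes at most $(1-\frac1{2\kappa})\eta$. So a trial is accurate to $\eta$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-M/8}\le1/(24A)$.

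We measure the expected number of active calls in units of $\Phi(u,k,\eta)/X$, which is at least $1$. The call itself costs at most one unit. Step (a) costs at most $A(4\kappa\Lambda)^\kappa/Y=1$ unit. Since $2^{-\kappa}\le w_i$ and $(1-\frac1{2\kappa})^{-\kappa}\le2$, steps (b) and (c) cost at most
$$\sum_{i=(\zeta,j)}(2^{-\kappa}+2\omega_i)e^{-j}\le(1+4Q^3)\sum_{\zeta,j}q(\zeta)=(1+4Q^3)(J+1)$$
units. The total is at most $X$ units. □

### 3.3 Complexity Upper Bounds

**Theorem 1.** *For every $N\ge2$ and $\delta>0$, there is $c=c(N,\delta)$ with the following property. For all $T$, all ambiguity sets on at most $N$ outcomes, and all $\varepsilon\le1/4$,*
$$\#\mathrm{Sim}(\varepsilon)\le\varepsilon^{-c}\,e^{R+\delta T}.$$
*The simulated scenarios are chosen independently of $Z$.*

*Proof.* Return $\hat v=\mathrm{Est}(\text{root},K,\varepsilon/4)+\varepsilon/2$. By Lemma 2 and Proposition 2, $U_K(\text{root})$ is within $\varepsilon/4$ of $v(Z)$. By Lemma 5, $\hat v$ satisfies Definition 1. The arguments of the recursive calls never depend on the values returned, so the scenarios do not depend on $Z$.

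The logarithm of the expected number of active calls is at most
$$s_0+n\ln X+K\ln Y+\kappa\ln\frac{4\bar U}\varepsilon\le R+n\Big[5+\ln X+\frac{4g\ln Y}G+\frac{2g\kappa}D\Big]+c'\ln\frac1\varepsilon,$$
where $c'$ depends only on $N$, $m$ and $G$.

For fixed $N$, the number $X$ is bounded by a polynomial in $m$ and does not depend on $G$. Choose $m$ so that $6+\ln X\le\delta m$. For this $m$, we have $\Lambda=O(G)$ and thus $\ln Y=O(\ln G)$. Choose $G$ so that the last two terms in the bracket sum to at most $1$. Then $n$ times the bracket is at most $\delta(T+m)$, and the constant $\delta m$ is absorbed into $c$. □

Besides its recursive calls, each active call solves a bounded number of convex programs in at most $A$ variables. The bound of Theorem 1 therefore also applies to the number of these programs.

The factor $e^{\delta T}$ is wasteful when the ambiguity sets are small. The next theorem covers that regime.

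**Theorem 2.** *There is an absolute constant $c$ such that, for all ambiguity sets on at most $N$ outcomes and all $\varepsilon\le1/4$,*
$$\#\mathrm{Sim}(\varepsilon)\le(NT)^{c(R+1)\ln(1/\varepsilon)}.$$

*Proof.* We work on the scenario tree. Discard the outcomes with $q_{t,i}=0$, which have probability zero under all of $\mathcal P_t$. In stage $t$, take $\Omega(p)=C_t-\mathrm{KL}(p\|q_t)$, which lies in $[0,C_t]$ on $\mathcal P_t$.

Call a function $U$ *$\tau$-valid* if it equals $Z$ at the leaves and
$$r(u):=U(u)-\rho_\tau(U(u\cdot))\ge0$$
elsewhere. Let $W_\tau$ be the $\tau$-valid function with $r\equiv0$. Backward induction gives
$$W_\tau\le U,\qquad V\le W_\tau\le V+\tau R,\qquad W_\tau\le W_{\tau/2}+\tau R/2 .$$

*One update.* Suppose that $U$ is $\tau$-valid and that $e:=U-W_\tau\le E$, where $E\ge\tau$. Let $\nu$ be the maximizer in $\rho_\tau(U(u\cdot))$. Define $f=1$ at the leaves and
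$$f(u)=\exp(-r(u)/\tau)\,\langle\nu,f(u\cdot)\rangle\in(0,1],\qquad U^\circ=U+\tau\ln\frac{1+f}2 .$$
We have $1+f(u)\ge\exp(-r(u)/\tau)\langle\nu,1+f(u\cdot)\rangle$. Together with (2) in the limit $\sigma\to0$, this shows that $U^\circ$ is $\tau$-valid.

We claim that $e\le(E+\tau)(1-f)$. This is clear at the leaves and wherever $(E+\tau)f(u)<\tau$. At any other node, $e(u)\le r(u)+\langle\nu,e(u\cdot)\rangle$, so induction gives
$$e(u)\le r(u)+(E+\tau)\big[1-f(u)(1+r(u)/\tau)\big]\le(E+\tau)(1-f(u)).$$
Consequently,
$$U^\circ-W_\tau\le e-\frac{\tau(1-f)}2\le E\Big(1-\frac\tau{2(E+\tau)}\Big)\le E-\frac\tau4 .$$

The number $f(u)$ is the mean of $\exp(-\sum r/\tau)$ along a path drawn from $u$ using the maximizers $\nu$. Let $\hat f$ be a sample average, and suppose that $|\hat f-f|\le1/(24T)$ at every node. At a node of height $h$, set
$$U'=U+\tau\ln\frac{1+\hat f}2+\frac{\tau h}{12T}.$$
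The last term absorbs the errors at a node and at its children, so $U'$ is $\tau$-valid. Also $U'\le U^\circ+\tau/8$, so $U'-W_\tau\le E-\tau/8$.

*Number of updates.* Start with $\tau=1/(R+1)$ and $U=1+\tau\sum_{t'\ge t}C_{t'}$ at nonleaf nodes of depth $t-1$. This function is $\tau$-valid, and $U-W_\tau\le2(R+1)\tau$. After $\lceil16(R+1)\rceil$ updates, $U-W_\tau\le\tau$, and hence $0\le U-V\le(R+1)\tau$.

Now halve $\tau$. Validity persists, and again $U-W_\tau\le2(R+1)\tau$, so we can repeat. After $K'=O((R+1)\ln(1/\varepsilon))$ updates in total, $0\le U-V\le\varepsilon$.

*Number of simulations.* If $K'\ge T$, enumerate the scenarios instead. Otherwise, use $O(T^3\ln N)$ paths for each estimate. By Hoeffding's inequality and a union bound, the estimates at all nodes in all updates are accurate with probability at least $3/4$.

Compute the values only on demand, and store them. One value of $U'$ requires $(NT)^{O(1)}$ values of $U$. The final root value therefore requires $(NT)^{O(K')}$ simulations. □

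For example, if each $\mathcal P_t$ is contained in a ball $\{p:\mathrm{KL}(p\|\hat p_t)\le O(1/T)\}$, then any fixed accuracy needs only polynomially many simulations.

### 3.4 Complexity Lower Bound

The exponent $R$ cannot be improved for any choice of ambiguity sets. Part (b) shows that the obstruction is present in linear problems, even when cuts are available.

**Theorem 3.** *Fix any ambiguity sets on at most $N$ outcomes, and let $\Delta=\sqrt{2(R+2)(1+\ln NT)}$.*

*(a) For $\varepsilon\le1/4$, we have $\#\mathrm{Sim}(\varepsilon)\ge e^{R-6\Delta-5}$.*

*(b) Consider linear DR-MCO problems with these ambiguity sets, state dimension at most $NT$, and a convex polyhedral terminal cost. Suppose that this cost is accessible only through values and subgradients at points of the state space. Every randomized algorithm that finds the optimal value within $1/5$ with probability at least $3/4$ makes at least $e^{R-6\Delta-5}$ queries in expectation on some instance.*

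*Proof.* Draw $p_t\sim\pi_t$ independently, as in Proposition 1, and then draw $\xi_t\sim p_t$. Put
$$\bar q_t=\Big(1-\frac1T\Big)q_t+\frac1T\,\mathrm{uniform},\qquad \ell_t=\ln\frac{p_{t,\xi_t}}{\bar q_{t,\xi_t}}.$$
The variables $\ell_t$ are independent, and
$$\mathbb E\ell_t=C_t+\mathrm{KL}(q_t\|\bar q_t)\in[C_t,\ C_t+2/T].$$
For $0<x\le NT$, we have
$$x\ln^2x\le2(1+\ln NT)(x\ln x-x+1).$$
Indeed, the right side minus the left is convex on this interval and vanishes to first order at $1$. Taking $x=p_{t,i}/\bar q_{t,i}$ and averaging gives $\mathbb E\ell_t^2\le2(1+\ln NT)\,\mathbb E\ell_t$.

Thus $\sum_t\ell_t$ has mean at least $R$ and variance at most $\Delta^2$. It is below $R-6\Delta$ with probability at most $1/36$. Call $(p_t)$ *good* if the conditional probability of this event is at most $1/2$. By Markov's inequality, $(p_t)$ is good with probability at least $17/18$.

Let the state record the outcomes: $x_0=0$ and $x_t=x_{t-1}+\mathbf e_{t,\xi_t}$, where $\mathbf e_{t,i}$ is a unit vector. The final state space is a product of simplices. The only cost is the terminal cost
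$$F(x)=\max\{0,\langle c,x\rangle-\theta\},\qquad c_{t,i}=\ln\Big(\frac{p_{t,i}}{\bar q_{t,i}}+\frac1T\Big),\qquad\theta=R-6\Delta-1 .$$
For (a), use $Z=\min\{1,F(x_T)\}$. If $(p_t)$ is good, the adversary obtains at least $1/2$ in both problems by playing $p_1,\dots,p_T$. The null instance $F\equiv0$ has value $0$.

We have $\mathbb Ee^{c_{t,i}}\le1+3/T$. For any fixed $x$ in the product of simplices, Markov's and Jensen's inequalities give
$$\Pr\{\langle c,x\rangle\ge\theta\}\le e^{-\theta}\prod_t\sum_ix_{t,i}\,\mathbb Ee^{c_{t,i}}\le e^{3-\theta}.$$

Run an algorithm with the same internal randomness on the null instance and on the random instance. By correctness, the outputs differ with probability at least $\frac{17}{18}\cdot\frac34-\frac14>\frac1e$. They can differ only if the null run queries a point with $\langle c,x\rangle\ge\theta$, since $F$ vanishes near every other point.

The null run is independent of $(p_t)$. If it makes $L$ queries in expectation, then $Le^{3-\theta}\ge1/e$. Hence $L\ge e^{R-6\Delta-5}$. □

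The three theorems give the following characterization.

**Corollary 1.** *(a) If every stage has the same finitely supported ambiguity set, of capacity $C$, and $\varepsilon_T\le1/4$ satisfies $\ln(1/\varepsilon_T)=o(T)$, then*
$$\lim_{T\to\infty}\frac1T\ln\#\mathrm{Sim}(\varepsilon_T)=C .$$

*(b) If $N$ and $1/\varepsilon$ are polynomially bounded in $T$, then $\#\mathrm{Sim}(\varepsilon)$ is quasi-polynomially bounded in $T$ if and only if $R\le(\ln T)^{O(1)}$.*

For the risk measure in Example 1, the optimal growth factor per stage is therefore about $1.14$, compared with $100$ for enumeration.

The results also apply when the maximizing player is a controller. Suppose that in each stage it chooses an action in a finite set $\mathcal A$ and then observes independent noise with a fixed, known, finitely supported law. Its total reward is an arbitrary function of the history with values in $[0,1]$, available by simulation.

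**Corollary 2.** *For fixed $\mathcal A$ and a fixed noise law, and for $\ln(1/\varepsilon)=o(T)$, an $\varepsilon$-tight statistical upper bound on the optimal closed-loop value has simulation complexity $|\mathcal A|^Te^{o(T)}$.*

*Proof.* Take action–noise pairs as outcomes. Let $\mathcal P_t$ consist of the products of an arbitrary action distribution with the noise law. Then (1) is the Bellman recursion. The set $\mathcal P_t$ is the convex hull of $|\mathcal A|$ distributions with disjoint supports, so its capacity is $\ln|\mathcal A|$. Apply Corollary 1. □

For comparison, the worst-case bounds for sparse sampling and related planners [9, 3] multiply the base $|\mathcal A|$ by a sample size or by the number of noise outcomes.

## 4 Concluding Remarks

For finitely supported ambiguity sets and bounded costs, the capacity of the ambiguity sets gives the exact exponential rate of a tight statistical upper bound. Together with a DDP lower bound, our algorithms give a stopping test whose simulation count does not depend on the state dimension. The lower bound shows that no general test of this kind can avoid exponential growth when each stage has a fixed positive capacity.

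The upper bounds concern the evaluation of a given policy; they do not bound the cost of finding a good one. The constant $c(N,\delta)$ in Theorem 1 is very large, and we make no claim that Algorithm 1 is practical. The lower bound does not exclude cheaper certificates in low state dimension, such as those of [19]. The exact size of the $o(T)$ term and the case of continuous supports remain open.

## References

[1] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

[2] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

[3] J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *Advances in Neural Information Processing Systems*, 2016.

[4] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

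[5] O. Goldreich and J. Håstad. On the complexity of interactive proofs with bounded communication. *Information Processing Letters*, 67, 1998.

[6] V. Guigues, A. Shapiro, and Y. Cheng. Risk-averse stochastic optimal control: An efficiently computable statistical upper bound. *Operations Research Letters*, 51, 2023.

[7] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39, 1993.

[8] D. Haussler. A general minimax result for relative entropy. *IEEE Transactions on Information Theory*, 43, 1997.

[9] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

[10] J. H. B. Kemperman. On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae (Proceedings)*, 77, 1974.

[11] V. Kozmík and D. P. Morton. Evaluating policies in risk-averse multi-stage stochastic programming. *Mathematical Programming*, 152, 2015.

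[12] G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. *Mathematical Programming*, 198, 2023.

[13] V. Leclère. SDDP has polynomial iteration complexity in the horizon. *arXiv:2610.12713*, 2026.

[14] A. Philpott, V. de Matos, and E. Finardi. On solving multistage stochastic programs with coherent risk measures. *Operations Research*, 61, 2013.

[15] B. Şen, Y. Hu, and D. Kuhn. Multistage conditional compositional optimization. *arXiv:2604.14075*, 2026.

[16] A. Shapiro. Analysis of stochastic dual dynamic programming method. *European Journal of Operational Research*, 209, 2011.

[17] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *International Conference on Machine Learning*, 2023.

[18] E. Todorov. Linearly-solvable Markov decision problems. In *Advances in Neural Information Processing Systems*, 2006.

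[19] S. Zhang and X. A. Sun. On distributionally robust multistage convex optimization: New algorithms and complexity analysis. *arXiv:2010.06759*, 2020.
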